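\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Pout}{P_{\mathrm{out}}}
\newcommand{\Rerg}{R_{\mathrm{erg}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\bH}{\mathbf{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Beyond the Exponent: Exact Outage Asymptotics of Large I.I.D.\ Rayleigh MIMO Channels Below the Ergodic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with vanishing relative error, the density of the mutual information and the outage probability of the $M\times N$ i.i.d.\ Rayleigh channel with isotropic input, as $M\ge N\to\infty$. The rate is at most the ergodic rate. Apart from this, the rate, the signal to noise ratio $\rho$ and $M$ may depend on $N$ arbitrarily. One explicit algebraic parameter $\omega$ separates two regimes. When $\omega$ is large, the Coulomb gas exponent and a closed-form prefactor give the outage probability with relative error $O(1/\omega+1/N)$, where the implied constant is absolute. When $\omega$ stays bounded, a second formula, containing an explicit convergent series, has relative error $o(1)$. For fixed $M/N$ and a fixed multiplexing gain per antenna in $(0,1)$, the first formula is asymptotically exact if $\rho=o(N^4)$, and it can fail if $\rho$ is of order $N^4$.
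\end{abstract}

\section{Introduction}

A slowly fading link with $N$ transmit antennas, $M$ receive antennas and an isotropic Gaussian input supports the random rate \cite{Telatar}
\begin{equation}
I_N=\log\det(\mathbf I+\rho\bH^\dagger\bH).
\end{equation}
Here $\bH$ is an $M\times N$ matrix of independent $\mathcal{CN}(0,1/N)$ entries. We take $\beta=M/N\ge1$, since the other case follows by transposing and rescaling $\rho$. We study the density $f$ of $I_N$ and the outage probability $\Pout(R)=\mathbb P(I_N\le R)$.

Two limits are classical. For large $N$ and fixed $\rho$, the law of $I_N$ is Gaussian near the ergodic rate $\Rerg$ \cite{MSS,Hachem}. For fixed arrays and large $\rho$, the diversity-multiplexing tradeoff (DMT) gives the leading term of $\log\Pout$ \cite{ZT,AE}, but not the offset, which can be large \cite{LL}. Kazakopoulos, Mertikopoulos, Moustakas and Caire \cite{KMMC} connected these limits by treating the eigenvalues as a Coulomb gas. Their main result is the approximation
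\begin{equation}\label{eq:KMMC}
f(Nr)\approx(2\pi v_{\mathrm{erg}})^{-1/2}\,e^{-N^2(\Ec_1(r)-\Ec_0)},
\end{equation}
where $\Ec_1(r)-\Ec_0$ is an explicit electrostatic energy and $v_{\mathrm{erg}}$ is the variance of the Gaussian limit. The derivation is heuristic and keeps $\beta,\rho,r$ fixed, and the prefactor is chosen to normalize the peak.

Later work addresses parts of what this leaves open. At fixed parameters, the exponent rests on the large deviation principle of \cite{HP}, and the general one-cut theory \cite{BG} gives $1/N$ expansions of partition functions. These results do not follow the gas as it degenerates at high SNR. Grabsch and Texier \cite{GT} conjectured a prefactor for general linear statistics. Chen and McKay \cite{CM} showed that the moment generating function of $I_N$ is governed by the fifth Painlev\'e equation, and \cite{LMC} used this to compute cumulants and saddle point approximations. For a fixed argument of the generating function, \cite{CCBC} studies the scaling $\rho\asymp N^2$ and \cite{MW} gives large-$N$ expansions. In the tail, however, the relevant argument is typically of order $N$. We know of no earlier estimate whose relative error vanishes uniformly in the SNR and the rate.

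This paper gives such estimates for $0<R\le\Rerg$ and $N\to\infty$, with no condition on $M\ge N$ or $\rho$. Theorem~\ref{thm:A} replaces (\ref{eq:KMMC}) by a formula with an error bound that depends on the SNR and the rate through one parameter $\omega$. It shows that the prefactors of both \cite{KMMC} and \cite{GT} need correcting, even at fixed SNR. Theorem~\ref{thm:B} treats bounded $\omega$, where the discreteness of the eigenvalues affects the leading order. Along any sequence one can pass to a subsequence on which $\omega$ diverges or is bounded, so the two theorems leave no gap. We do not treat the upper tail $R>\Rerg$, which \cite{KMMC} also discusses.

\subsection{Outline}
Section~\ref{sec:method} compares the exact generating function with the Coulomb gas solution. Section~\ref{sec:results} states and proves the two theorems, and Section~\ref{sec:limits} derives limiting cases, including the threshold $\rho\asymp N^4$. The supporting results are proved in Appendices~\ref{app:gas}--\ref{app:series}.

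Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line. We write $a\sim b$ if $a/b\to1$. The letter $Q$ denotes the standard Gaussian tail, and $\Delta$ the Vandermonde product.

\section{Methodology}\label{sec:method}

The method has three steps. We write an exact differential equation for the Laplace transform of $I_N$, solve it with the derivative term removed, and bound the effect of that term. Log-concavity then allows us to invert the transform.

\subsection{Mapping the Problem to a Differential Equation}

Put $\alpha=M-N$, $t=N/\rho$ and $\tau=\log t$, and let a dot denote $\partial/\partial\tau$. The eigenvalues of $N\bH^\dagger\bH$ have density proportional to $\Delta(\lambda)^2\prod_k\lambda_k^\alpha e^{-\lambda_k}$, and $I_N=\sum_k\log(1+\lambda_k/t)$. Define
\[
\Phi(s)=\ex\,e^{-sI_N},\qquad h=\partial_\tau\log\Phi,\qquad w=-\partial_th .
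\]
The function $\Phi$ is entire in $s$. For real $s$, let $\ex_s$ be the expectation under the tilt $e^{-sI_N}/\Phi(s)$. Differentiating before and after the rescaling $\lambda\to t\lambda$ gives
\begin{equation}\label{eq:h}
h=s\,\ex_s\sum_k\frac{\lambda_k}{\lambda_k+t}=MN-\ex_s\sum_k\lambda_k,\qquad
tw=s\operatorname{Cov}_s\Big(\sum_k\lambda_k,\sum_k\frac{\lambda_k}{\lambda_k+t}\Big).
\end{equation}
The tilted eigenvalues form a determinantal process with a real projection kernel $\mathsf K$. The covariance of $\sum a(\lambda_k)$ and $\sum b(\lambda_k)$ is therefore $\frac12\iint(a(x)-a(y))(b(x)-b(y))\mathsf K(x,y)^2\,dx\,dy$. It follows that \emph{$w$ has the sign of $s$}.

Write $(n_1,n_2,n_3)=(M,N,s)$, $n=n_1+n_2+n_3$ and $\Pi(w)=w\prod_i(w+n_i)$. The theorem of Chen and McKay \cite[Thm.~1]{CM}, in the form given in \cite[Thm.~1]{CCBC}, states that
\begin{equation}\label{eq:PV}
\dot w^2=S^2-4\Pi(w),\qquad S=h+tw+2w^2+nw .
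\end{equation}
By analyticity in the parameters, this holds for all $\alpha\ge0$ and real $s$.

The density $f$ is log-concave. Indeed, the ordered variables $y_k=\log(1+\lambda_k/t)>0$ have density proportional to
\[
\prod_{j<k}(e^{y_k}-e^{y_j})^2\prod_k(e^{y_k}-1)^\alpha\exp(y_k-te^{y_k}).
\]
Every factor is log-concave, so Pr\'ekopa's theorem \cite{Prekopa} applies to $\sum y_k$. We use the following known facts \cite{CS,SHD}, and refer to them as (LC). If log-concave probability densities $\phi_k$ on $\mathbb R$ converge weakly to a law with a density, then that law has a log-concave density $\phi$. Moreover, $\phi_k\to\phi$ locally uniformly in the interior of the support, and $\int e^{a|x|}|\phi_k-\phi|\to0$ for some $a>0$. The log-concave densities with mean $0$ and variance $1$ form a compact family. We also recall that convergence of Laplace transforms on an interval, to the transform of a probability law, implies weak convergence \cite{MRS}.

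\subsection{The Coulomb Gas Solution}

In formulas indexed by $i,j,k$ we now assume $\{i,j,k\}=\{1,2,3\}$. For $s\ge0$, consider the system
\begin{equation}\label{eq:x}
x_i(1+x_j+x_k)=n_i/t,\qquad i=1,2,3 .
\end{equation}
It has a unique nonnegative solution. For $s>0$ this is the minimizer of $t(\sum x_i+\sum_{i<j}x_ix_j)-\sum n_i\log x_i$, which is strictly convex and coercive in the variables $\log x_i$. For $s=0$ we have $x_3=0$, and the same argument applies to $x_1,x_2$. Systems of this type also appear in the enumeration of planar constellations \cite{BMS}. Set
\[
x_0=1+\sum x_i,\quad e_2=\sum_{i<j}x_ix_j,\quad e_3=x_1x_2x_3,\quad U=\prod(1+x_i),\quad J=x_0^2+4e_3,
\]
and define
\begin{align}
\omega&=t\sqrt J,\qquad v_i=\log\Big(1+\frac{x_jx_k}{1+x_j+x_k}\Big),\qquad v=v_3,\label{eq:omega}\\
F_0&=\sum_i\Big(\tfrac12n_i^2v_i-n_jn_k\log(1+x_i)\Big)+\tfrac12t^2e_3(1+3x_0),\label{eq:F0}\\
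F_1&=\frac1{12}\log\frac{(1+x_1+x_2)(1+x_1+x_3)(1+x_2+x_3)}{U\sqrt J},\label{eq:F1}\\
\bar R(s)&=M\log(1+x_2)+N\log(1+x_1)-sv-tx_1x_2 .\label{eq:Rbar}
\end{align}
The value $\Rerg:=\bar R(0)$ is the usual large-system ergodic rate. To relate these quantities to (\ref{eq:PV}), put
\[
w_0=te_3,\qquad h_0=tw_0x_0,\qquad h_1=e_3U/J^2,\qquad g(w)=2\sqrt{\Pi(w)}-2w^2-nw .
\]
Let $w_*=n_jn_k/(n_i-n_j-n_k)$ if some $n_i$ exceeds $n_j+n_k$, and let $w_*=\infty$ otherwise.

\begin{lemma}[Coulomb Gas Identities]\label{lem:gas}
Let $s>0$.
\begin{itemize}
\item[(i)] The map $t\mapsto w_0$ is a decreasing bijection of $(0,\infty)$ onto $(0,w_*)$, with inverse $g'$. Also $g'<0$ on $(w_*,\infty)$, $h_0=g(w_0)-tw_0$ and $\sqrt{\Pi(w_0)}=tUw_0$.
\item[(ii)] We have $-1\le\dot x_i/x_i\le0$, $\dot w_0/w_0=-2U/J$ and $4h_1\le U/J\le\dot\omega/\omega\le\min(1,4U/J)$.
\item[(iii)] We have $F_0=-\int_\tau^\infty h_0\,d\tau'$, $F_1=-\int_\tau^\infty h_1\,d\tau'$, $\partial_sF_0=-\bar R$ and $\partial_s\bar R=-v$. Moreover $\bar R(s)\to0$ as $s\to\infty$.
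\end{itemize}
The bounds on $\dot\omega$ extend to $s=0$ by continuity.
\end{lemma}

Part (i) says that $h_0$ solves (\ref{eq:PV}) with $\dot w^2$ replaced by zero. The next lemma shows that this solution varies in $s$ on the scale $\omega$ or more slowly.

\begin{lemma}[Analytic Continuation]\label{lem:cont}
Fix $s_0\ge0$ and a real $\tau_0$, and let $\omega_0=\omega(s_0,\tau_0)$. The $x_i$ extend holomorphically to the set $\theta:=|s-s_0|/\omega_0+|\tau-\tau_0|<c$. On this set $|e_3|\le C|J|$, and each of $x_1$, $x_2$, $1+x_3$, $1+x_j+x_k$, $J$, $\omega$, $v$ and $e^{F_1}$ equals its value at $(s_0,\tau_0)$ times $1+O(\theta)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:gas}.

\subsection{Accuracy and Inversion}

\begin{proposition}[Accuracy of the Coulomb Gas Solution]\label{prop:mgf}
For all $M\ge N\ge1$, $t>0$ and $s\ge0$ we have $\Phi\le e^{F_0}$. If $\omega\ge C$, then
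\begin{equation}\label{eq:mgf}
\log\Phi=F_0+F_1+O(\omega^{-2}).
\end{equation}
If $s_0\ge0$ and $\omega_0=\omega(s_0)\ge C$, there is a holomorphic function $\mathcal R$ on $|s-s_0|<c\omega_0$, real on the real axis and bounded by $1$, such that for real $s\ge0$ in this disc
\begin{equation}\label{eq:expclose}
\log\Phi=F_0+F_1+\mathcal R+O(e^{-c\omega_0}).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:compare}. Differentiating the first bound at $s=0$, where it is an equality, gives
\begin{equation}\label{eq:mean}
\ex I_N\ge\Rerg .
\end{equation}
The exponentially small error in (\ref{eq:expclose}) lets us invert the transform from real arguments alone, through the following lemma. Its proof is in Appendix~\ref{app:invert}.

\begin{lemma}[Inversion]\label{lem:invert}
Let $X$ have a log-concave density $\phi$. Let $a$ be holomorphic on $|z|\le c\sqrt\Omega$ and real on the real axis, with
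\begin{equation}\label{eq:a}
a(z)=z^2/2+a_1z+a_3z^3+O\big((|z|^2+|z|^4)/\Omega\big),\qquad a_1,a_3=O(\Omega^{-1/2}).
\end{equation}
Suppose that $\log\ex e^{-zX}=a(z)+O(e^{-c\Omega})$ for $0\le z\le c\sqrt\Omega$. If $\Omega\ge C$, then $\phi(0)=(2\pi)^{-1/2}+O(1/\Omega)$.
\end{lemma}

\section{The Density $f(R)$ and the Outage Probability $\Pout(R)$}\label{sec:results}

Let $0<R\le\Rerg$. By Lemma~\ref{lem:gas}(iii), exactly one $s\ge0$ satisfies $\bar R(s)=R$. We evaluate $\omega,v,F_0,F_1$ at this $s$ and set $\Ec(R)=-sR-F_0$. Then $\Ec'=-s$ and $\Ec''=1/v$.

\subsection{Evaluation for Large $\omega$}

\begin{theorem}\label{thm:A}
Let $M\ge N$, $\rho>0$ and $0<R\le\Rerg$. If $\omega\ge C$ and $MN\ge C$, then
\begin{align}
f(R)&=\frac{e^{-\Ec+F_1}}{\sqrt{2\pi v}}\Big[1+O\Big(\frac1\omega+\frac1{MN}\Big)\Big],\label{eq:A1}\\
\Pout(R)&=e^{-\Ec+F_1+s^2v/2}\,Q(s\sqrt v)\Big[1+O\Big(\frac1\omega+\frac1N\Big)\Big].\label{eq:A2}
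\end{align}
The constants do not depend on $M$, $N$, $\rho$ or $R$.
\end{theorem}

\begin{IEEEproof}
We tilt at the saddle point, as in \cite{Daniels}. Put $\Lambda=\omega\sqrt v$ and $\Omega=\min(\omega,\Lambda^2)$. We have $x_i\ge n_i/\omega$ and $v\ge x_1x_2/((1+x_1)(1+x_2))$, so $\Lambda^{-2}\le(M^{-1}+\omega^{-1})(N^{-1}+\omega^{-1})$. Hence
\[
\Omega^{-1}=O\big(\omega^{-1}+(MN)^{-1}\big),\qquad \Lambda^{-1}\le\omega^{-1}+N^{-1}.
\]
Consider $X=(I_N-R)/\sqrt v$ under the tilt $s$. With $F=F_0+F_1+\mathcal R$, set
\[
a(z)=zR/\sqrt v+F(s+z/\sqrt v)-F(s).
\]
For $|z|\le c\Lambda$, Lemma~\ref{lem:cont} shows that $\partial_s^2F_0=v(1+O(|z|/\Lambda))$ and that $F_1+\mathcal R$ varies by $O(1)$. Since $\partial_sF_0(s)=-R$, Cauchy's estimates give (\ref{eq:a}). The other hypothesis of Lemma~\ref{lem:invert} follows from (\ref{eq:expclose}). Now $f(R)=e^{sR}\Phi(s)\phi(0)/\sqrt v$, so (\ref{eq:mgf}) yields (\ref{eq:A1}).

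Next apply (\ref{eq:A1}) at the rates $R-y\sqrt v$ with $0\le y\le y_*=c\Lambda$. The tilt moves by $O(y/\sqrt v)$, so $v$, $\omega$ and $e^{F_1}$ change by factors $1+O(y/\Lambda)$. With $u=s\sqrt v$, we get
\[
\frac{f(R-y\sqrt v)}{f(R)}=\exp\Big\{-uy-\frac{y^2}2+O\Big(\frac1\Omega+\frac{y+y^3}\Lambda\Big)\Big\}.
\]
If $c$ is small, the error term is at most $1+y^2/4$. By log-concavity the ratio is then at most $e^{-uy-y_*y/8}$ for $y\ge y_*$. We integrate over $y\ge0$ and use
\[
\int_0^\infty(1+y^3)e^{-uy-y^2/4}dy\le C\int_0^\infty e^{-uy-y^2/2}dy=C\sqrt{2\pi}\,e^{u^2/2}Q(u).
\]
This gives (\ref{eq:A2}), with relative error $O(\Omega^{-1}+\Lambda^{-1})$.
\end{IEEEproof}

\subsection{Evaluation for Bounded $\omega$}

In this regime the segments of the DMT curve have to be treated one at a time. For $m\in\{1,\dots,N\}$ let
\[
s_m=\alpha+2m-1,\quad (m_1,m_2,m_3)=(N-m+1,\,m,\,\alpha+m),\quad \zeta=tm_1m_2m_3,\quad L=\log(2+1/\zeta).
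\]
The numbers $s_m$ are the absolute slopes of those segments. With $G$ the Barnes function and $\psi=\Gamma'/\Gamma$, define
\begin{align*}
Z_m&=t^{m_2m_3+(N-m)s_m}\frac{\prod_iG(m_i)G(m_i+1)}{G(M+1)G(N+1)G(s_m+1)},\qquad
V=\sum_{k=1}^{m_1-1}\frac1k+\sum_{k=1}^{m_2-1}\frac1k-\sum_{k=m_3}^{s_m}\frac1k,\\
R_m&=(N-m)\log\frac1t+\log\frac{m_1}{\sqrt\zeta}+\sum_{k=1}^{m_1-1}\psi(k)-\sum_{k=1}^{m_2-1}\psi(k)+\sum_{k=m_3}^{s_m}\psi(k).
\end{align*}
Note that $V\ge\log(m_1m_2)-1\ge\log N-1$. Next put
\begin{gather*}
\gamma_l(\nu)=\frac{\Gamma(l+\nu)}{\Gamma(l)\,l^\nu},\qquad
\Xi_l(z)=\prod_{k=1}^{l-1}\frac{\Gamma(k+z)}{\Gamma(k)}e^{-z\psi(k)-z^2/(2k)},\\
W(\nu)=\zeta^\nu\gamma_{m_1}(\nu-z)\gamma_{m_2}(\nu)\gamma_{m_3}(\nu),\qquad
\Xi(z)=\frac{\Xi_{m_1}(-z)\,\Xi_{m_2}(z)\,\Xi_{m_3}(z)}{\Xi_{m_2+m_3}(z)}.
\end{gather*}
As $l\to\infty$, $\gamma_l\to1$ and the product $\Xi_l$ converges, because its factors are $1+O_z(k^{-2})$. For $z\notin\mathbb Z$, let $\sigma_\nu=\pi/\sin\pi z$ if $\nu\in\mathbb Z$ and $\sigma_\nu=-\pi/\sin\pi z$ if $\nu\in z+\mathbb Z$. The crossover function is
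\begin{equation}\label{eq:T}
\Tc(z)=\frac{\Xi(z)}{\zeta^{z/2}}\sum_{|A|=|A'|+1}\frac{\Delta(A)^2\Delta(A')^2}{\prod_{p\in A,\,q\in A'}(p-q)^2}
\prod_{p\in A}\frac{\sigma_pW(p)}{\Gamma(1+p)^2\Gamma(1+p-z)^2}
\prod_{q\in A'}\frac{\sigma_qW(q)^{-1}}{\Gamma(-q)^2\Gamma(z-q)^2}.
\end{equation}
The sum runs over finite sets $A\subset\{k,z+k:k=0,1,\dots\}$ and $A'\subset\{-k,z-k:k=1,2,\dots\}$, and $W^{-1}=0$ at the poles of $W$. Series of this form are known for Painlev\'e tau functions \cite{GIL,GL}, and a related large-parameter confluence is studied in \cite{BLMP}. We derive (\ref{eq:T}) directly, because we need its normalization and its uniformity in $M$ and $N$.

For $K\ge2$, let $\Ic_m(K)$ be the interval $[-3/2,3/2]$, with its left end moved to $-K$ if $m=1$ and its right end moved to $K$ if $m=N$. Finally, let
\[
B(z)=\frac{z\,\Tc(z)}{2\sinh(Lz/2)}.
\]

\begin{proposition}[The Crossover Function]\label{prop:series}
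The series (\ref{eq:T}) converges, $\Tc$ extends to an entire function, and
\begin{equation}\label{eq:exact}
\Phi(s_m+z)=Z_m\,e^{-R_mz+Vz^2/2}\,\Tc(z).
\end{equation}
For fixed $\zeta$ and $m_1,m_2,m_3\to\infty$, $\Tc$ tends to an entire function $\Tc_\infty$. For each $K$, the functions $B$ with $\zeta\le K$ are positive on the real $1/8$-neighborhood of $\Ic_m(K)$. Their logarithms are bounded and equicontinuous there, uniformly in $M,N,m,\zeta$. Moreover $B(0)\to1$ as $\zeta\to0$.
\end{proposition}

This is proved in Appendix~\ref{app:series}. To state the second theorem, set
\[
\chi(y)=Q\Big(\frac{y-L/2}{\sqrt V}\Big)-Q\Big(\frac{y+L/2}{\sqrt V}\Big),\qquad
z_m=\operatorname{sgn}(R_m-R)\,\frac{(|R_m-R|-L/2)_+}{V}.
\]

\begin{theorem}\label{thm:B}
Consider any sequence of parameters with $M\ge N\to\infty$, $\rho>0$ and $0<R\le\Rerg$.
\begin{itemize}
\item[(a)] Let $K\ge2$ be fixed, and suppose that $m$ is chosen so that $\zeta\le K$ and $z_m\in\Ic_m(K)$. Then
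\begin{equation}\label{eq:B}
f(R)\sim Z_mB(z_m)\,e^{s_mR}\chi(R-R_m),\qquad
\Pout(R)\sim Z_mB(z_m)\int_{-\infty}^Re^{s_my}\chi(y-R_m)\,dy .
\end{equation}
\item[(b)] If $\omega$ stays bounded, then for some $K$ such an $m$ exists for all large $N$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $f_m(y)=Z_me^{s_my}\chi(y-R_m)$. The function $\chi$ is the convolution of a Gaussian density with the indicator of $[-L/2,L/2]$. Thus $f_m$ is log-concave, and by (\ref{eq:exact}) its Laplace transform at $s_m+z$ is $\Phi(s_m+z)/B(z)$.

Take $z$ within $1/16$ of $\Ic_m(K)$. Tilt $f$ and $f_m$ by $s_m+z$ and normalize them. Center and scale both by the mean and the standard deviation $\Sigma$ of the tilted $f_m$, and call the results $\phi$ and $\phi_m$. Here $\Sigma\ge\sqrt V\to\infty$. The ratio of their Laplace transforms at $a$ is $B(z+a/\Sigma)/B(z)$, which tends to $1$. By (LC), along subsequences,
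\begin{equation}\label{eq:same}
\phi\text{ and }\phi_m\text{ converge to the same log-concave density, of mean $0$ and variance $1$.}
\end{equation}
The origin is in the interior of the support of this limit.

Let $z^*$ be the value of $z$ at which the tilted $f_m$ has mean $R$. It solves
\[
Vz^*+\big[\tfrac L2\coth\tfrac{Lz^*}2-1/z^*\big]=R_m-R .
\]
The bracket is odd in $z^*$, and for $z^*>0$ it lies between $(L/2-1/z^*)_+$ and $L/2$. Hence $|z^*-z_m|\le\min(|z^*|,1/|Vz^*|)\le V^{-1/2}$.

(a) Take $z=z^*$ and $u=(s_m+z^*)\Sigma$. Then
\[
\frac{f(R)}{f_m(R)}=B(z^*)\frac{\phi(0)}{\phi_m(0)},\qquad
\frac{\Pout(R)}{\int_{-\infty}^Rf_m}=B(z^*)\frac{\int_{-\infty}^0e^{uy}\phi(y)\,dy}{\int_{-\infty}^0e^{uy}\phi_m(y)\,dy}.
\]
We have $\liminf u\ge0$. Otherwise the untilted law, which is proportional to $e^{uy}\phi(y)$, would have negative mean along a subsequence, contrary to (\ref{eq:mean}). By (\ref{eq:same}), both fractions on the right tend to $1$. For the second, use weighted $L^1$ convergence if $u$ is bounded, and uniform convergence near $0$ if $u\to\infty$. Since $B(z^*)\sim B(z_m)$, this proves (\ref{eq:B}).

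(b) By (\ref{eq:mean}), there is $s^\circ\ge0$ with $\ex_{s^\circ}I_N=R$. Let $\omega^\circ$ and $v^\circ$ be the values at $s^\circ$. Suppose that $\omega^\circ\to\infty$ along a subsequence. The first step in the proof of Theorem~\ref{thm:A} shows that $(I_N-\bar R(s^\circ))/\sqrt{v^\circ}$ tends to a standard Gaussian under the tilt $s^\circ$. By (LC) its mean tends to zero, so $\bar R(s)-\bar R(s^\circ)=o(\sqrt{v^\circ})$. We have $\partial_s\bar R=-v$ and $\omega^\circ\sqrt{v^\circ}\to\infty$, so Lemma~\ref{lem:cont} gives $s-s^\circ=o(\omega^\circ)$ and then $\omega\sim\omega^\circ$. This contradiction shows that $\omega^\circ$ is bounded.

Evaluate (\ref{eq:x}) at $s^\circ$ and put $\mu_i=(n_j+n_k-n_i)/2$. Then $|\mu_i-tx_jx_k|\le tx_0/2\le\omega^\circ/2$. In particular $\alpha-\omega^\circ\le s^\circ\le M+N+\omega^\circ$. Choose $s_m$ nearest to $s^\circ$, and let $z^\circ=s^\circ-s_m$. For large $K$, the interval $\Ic_m(K)$ contains $[z^\circ-1/2,z^\circ+1/2]$. The numbers $m_1,m_2,m_3$ differ from $\mu_3,\mu_1,\mu_2$ by bounded amounts. So, for a constant $K'$ depending on the sequence,
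\[
\zeta\le t\prod_i(tx_jx_k+K')\le t^4e_3^2+K't^3e_3x_0+K'^2t^2e_2+K'^3t .
\]
This is bounded, because $t^2x_0^2+4t^2e_3=(\omega^\circ)^2$. Finally, (\ref{eq:same}) at $z=z^\circ$ shows that the tilted mean of $f_m$ is $R+o(\Sigma)$. Changing $z$ by a small fixed multiple of $\pm1/\Sigma$ moves that mean by an amount of order $\Sigma$. Hence $z^*-z^\circ\to0$, and $z_m\in\Ic_m(K)$ for large $N$.
\end{IEEEproof}

\section{Analysis of Limiting Cases}\label{sec:limits}

In this section, implied constants may depend on the parameters that are held fixed.

\subsection{Fixed and Moderate SNR}

Since $x_0^2\ge4x_1(1+x_2+x_3)$, we always have $\omega^2\ge4MN/\rho$. So if $N\to\infty$ and $\rho=o(MN)$, formula (\ref{eq:A2}) has relative error $O(\sqrt{\rho/(MN)}+1/N)$ at all rates $0<R\le\Rerg$ simultaneously.

Now fix $\beta$, $\rho$ and $r=R/N$. By homogeneity, $s/N$, $\omega/N$, $\Ec/N^2$, $v$ and $F_1$ do not depend on $N$. Thus $\Ec/N^2$ is the limit of $-N^{-2}\log f(Nr)$, the quantity denoted by $\Ec_1(r)-\Ec_0$ in \cite{KMMC}. The prefactor in (\ref{eq:KMMC}) must be multiplied by
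\[
e^{F_1}\sqrt{v_{\mathrm{erg}}/v},\qquad v_{\mathrm{erg}}=v|_{s=0}.
\]
This factor is unbounded as $r\to0$, since then $v\to0$ and $F_1\to0$. For our statistic, the prefactor conjectured in \cite[Eq.~(46)]{GT} is $(2\pi v)^{-1/2}$ times a constant independent of $r$. It omits $e^{F_1}$, which does depend on $r$: we have $F_1=0$ at $s=0$, and $F_1<0$ for $s>0$ by Lemma~\ref{lem:gas}(iii).

\subsection{Large $\rho$: the Threshold $\rho\asymp N^4$}

In \cite{KMMC}, the scale $\log\rho\asymp N$ is proposed as the limit of the Coulomb gas description, from the length of the DMT segments. If accuracy is measured by relative error, the limit comes much earlier.

\begin{proposition}\label{prop:N4}
Fix $\beta=M/N$ and $q\in(0,1)$. Let $N,\rho\to\infty$ with $R/(N\log\rho)\to q$. Then
\begin{equation}\label{eq:N4}
\omega\sim2N\big(q(1-q)(\beta-q)/\rho\big)^{1/4}.
\end{equation}
In particular, the relative errors in (\ref{eq:A1}) and (\ref{eq:A2}) vanish if $\rho=o(N^4)$. There is such a sequence with $\rho\asymp N^4$ along which neither error tends to zero.
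\end{proposition}

\begin{IEEEproof}
For $y_i=x_i/\sqrt\rho$, the system (\ref{eq:x}) reads $y_i(\rho^{-1/2}+y_j+y_k)=n_i/N$. Let $s/N$ range over a compact subset of $(\beta-1,\beta+1)$, and again put $\mu_i=(n_j+n_k-n_i)/2$. At $\rho=\infty$ the system has the positive solution given by $y_jy_k=\mu_i/N$, with Jacobian $4y_1y_2y_3\ne0$. So $y$ is a smooth function of $(s/N,\rho^{-1/2})$, and
\[
\bar R=\mu_3\log\rho+O(N),\quad v=\tfrac12\log\rho+O(1),\quad \partial_sv,\ \partial_sF_1=O(1/N),\quad \omega^2\sim4N^2\rho^{-1/2}y_1y_2y_3 .
\]
As $\bar R$ is monotone, $(\mu_1,\mu_2,\mu_3)/N\to(1-q,\beta-q,q)$. This gives (\ref{eq:N4}).

For the last claim, let $m=\lfloor(1-q)N\rfloor$ and keep $\zeta$ fixed. Then $\rho\asymp N^4$, $V\asymp\log N$ and $R_m=qN\log\rho+O(N)$. At $R=R_m-Vz$ with $|z|\le1$, Theorem~\ref{thm:B} gives
\begin{equation}\label{eq:bulk}
f(R)\sim\frac{Z_m\,e^{s_mR-Vz^2/2}}{\sqrt{2\pi V}}\,\Tc_\infty(z),\qquad \Pout(R)\sim f(R)/s_m .
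\end{equation}
Over this range of rates $s$ varies by $O(1)$, so $v$ and $F_1$ vary by $O(1/N)$. The logarithm of the main term of (\ref{eq:A1}) is therefore a quadratic polynomial in $z$, up to $o(1)$. If that term were asymptotic to $f(R)$ for every $z\in[-1,1]$, then $\log\Tc_\infty$ would be quadratic on this interval. This fails for small $\zeta$, because Proposition~\ref{prop:series} gives $L^{-1}\log\Tc_\infty(z)\to|z|/2$ as $\zeta\to0$. The main term of (\ref{eq:A2}) is asymptotic to that of (\ref{eq:A1}) divided by $s\sim s_m$, so it fails at the same $z$.
\end{IEEEproof}

\subsection{Large $\rho$ with Fixed Arrays}

The same tools give the offset of each DMT segment. Fix $M$ and $N$, and let $\rho\to\infty$ with $R/\log\rho$ tending to a point of $(N-m,N-m+1)$. By Proposition~\ref{prop:series}, $\Phi(s_m)\sim Z_mL$. Under the tilt $s_m$, the Laplace transform of $(I_N-R_m)/L$ tends to that of the uniform law on $[-1/2,1/2]$. Since $R_m=(N-m+\frac12)\log\rho+O(1)$, the ratio $(R-R_m)/L$ tends to an interior point. By (LC), $f(R)\sim Z_me^{s_mR}$ and $\Pout(R)\sim Z_me^{s_mR}/s_m$.

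\section{Conclusion}

For large i.i.d.\ Rayleigh arrays and rates up to the ergodic rate, we have found the outage probability with vanishing relative error at every SNR. The Coulomb gas solution, with the prefactor $e^{F_1}/\sqrt{2\pi v}$, is accurate whenever $\omega$ is large. For bounded $\omega$ the series (\ref{eq:T}) takes over, and at intermediate multiplexing gains this happens at $\rho\asymp N^4$. We have not computed the constants in Theorem~\ref{thm:A}, and Theorem~\ref{thm:B} has no rate of convergence. A uniform treatment of the upper tail would also have to resolve the phase transition found in \cite{KMMC} for square arrays.

\appendices

\section{Properties of the Coulomb Gas Solution}\label{app:gas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gas}]
(i) For $w>0$ put $u=\sqrt{\Pi(w)}/w$ and $y_i=(w+n_i)/u$. Then $w=uy_1y_2y_3$, and
\[
g'(w)=\sqrt\Pi\Big(\frac1w+\sum_i\frac1{w+n_i}\Big)-4w-n=u\prod_i(1-y_i),\qquad y_i^2=\frac{w(w+n_i)}{(w+n_j)(w+n_k)} .
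\]
Thus $y_i<1$ exactly when $w(n_i-n_j-n_k)<n_jn_k$, which gives the sign of $g'$. If $w<w_*$, then $x_i=y_i/(1-y_i)$ solves (\ref{eq:x}) with $t=g'(w)$, and $w_0=w$. Conversely, a solution of (\ref{eq:x}) satisfies $w_0+n_i=tx_i(1+x_j)(1+x_k)$. At $w=w_0$ we therefore have $u=tU$, $y_i=x_i/(1+x_i)$ and $g'=t$. Using $U=x_0+e_2+e_3$ and $n=t(x_0-1+2e_2)$, we get $g(w_0)-tw_0=w_0(2tU-2w_0-n-t)=h_0$. That $w_0$ decreases follows from (ii).

(ii) Let $d_i=x_0-2x_i$, so that $|d_i|\le x_0$. The Jacobian matrix of (\ref{eq:x}) is $\operatorname{diag}(d_i)+x\mathbf 1^T$, with determinant $J$. Inverting it gives
\begin{equation}\label{eq:flows}
\frac{\dot x_i}{x_i}=-\frac{J+d_jd_k}{2J}=-\frac{(1+x_i)(x_0+2x_jx_k)}J,\qquad \frac{\partial\log x_j}{\partial n_i}=-\frac{d_k}{tJ}.
\end{equation}
Summing these relations, we obtain
\begin{equation}\label{eq:dots}
\frac{\dot w_0}{w_0}=-\frac{2U}J,\quad \dot x_0=\frac{2Ux_0}J-x_0-1,\quad
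\frac{\dot U}U=-\frac{x_0^2-x_0+6e_3}J,\quad \frac{\dot\omega}\omega=\frac{2U+2e_3-x_0}J-12h_1 .
\end{equation}
The upper bounds on $\dot\omega/\omega$ follow from $\dot J\le0$ and $e_3\le U$. For the lower bound,
\[
J^2(\dot\omega/\omega-U/J)=x_0^2(e_2+3e_3)-4e_3(3x_0+2e_2)\ge0,
\]
because $x_0^2\ge x_0+3e_2$ and $x_0e_2\ge9e_3$. The bound on $h_1$ follows from $4e_3\le J$.

(iii) We have $\prod_i(1+x_j+x_k)=n_1n_2n_3/(t^2w_0)$, so (\ref{eq:dots}) gives $\dot F_1=h_1$. Also $F_1\to0$ as $t\to\infty$. Now let $\tilde F=-\int_\tau^\infty h_0$ and $\partial_i=\partial/\partial n_i$. Since $w_0$ is a stationary point of $g(w)-tw$, we have $\partial_ih_0=\sqrt\Pi/(w_0+n_i)-w_0=tx_jx_k$. By (\ref{eq:flows}) and $v_i=\log(1+w_0/n_i)$,
\[
\partial_i^2h_0=-\frac{2x_jx_k(1+x_i)}J=\dot v_i,\qquad
\partial_j\partial_kh_0=\frac{x_i(x_0+2x_jx_k)}J=-\partial_\tau\log(1+x_i).
\]
Hence $\partial_i^2\tilde F=v_i$ and $\partial_j\partial_k\tilde F=-\log(1+x_i)$. The function $\tilde F$ is homogeneous of degree $2$ in $(n_1,n_2,n_3,t)$, so Euler's relation gives
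\[
\partial_i\tilde F=n_iv_i-n_j\log(1+x_k)-n_k\log(1+x_j)+tx_jx_k,\qquad 2\tilde F=\sum_in_i\partial_i\tilde F+h_0 .
\]
These identities say that $\tilde F=F_0$ and $\partial_sF_0=-\bar R$. As $s\to\infty$ with $M,N,t$ fixed, $x_3$ is of order $s$ and $x_1,x_2$ are of order $1/s$. Hence $\bar R\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cont}]
Eliminate $x_3=s/(t(1+x_1+x_2))$. Suppose that $\log x_1$, $\log x_2$, $\tau$ and $s/\omega_0$ move from their real values by complex amounts at most $\epsilon$, where $\epsilon$ is small. Then $x_3$ moves by
\[
O(\epsilon)\big(x_3+\sqrt J/(1+x_1+x_2)\big).
\]
At the real point, $\sqrt J\le2(1+x_1+x_2)(1+x_3)$ and $x_1x_2\le(1+x_1+x_2)\sqrt J$. So $x_3$ moves by $O(\epsilon)(1+x_3)$ and $e_3$ moves by $O(\epsilon)J$. Every quantity in the lemma then changes by a factor $1+O(\epsilon)$. In particular $J\ne0$, and by (\ref{eq:flows}) the derivatives of $\log x_1$ and $\log x_2$ with respect to $\tau$ and $s/\omega_0$ are $O(1)$. The implicit function theorem therefore continues the solution along every ray from $(s_0,\tau_0)$, with $\epsilon=O(\theta)$, as long as $\theta<c$.
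\end{IEEEproof}

\section{Comparison with the Exact Solution}\label{app:compare}

We prove Proposition~\ref{prop:mgf}. At $s=0$ we have $\log\Phi=F_0=F_1=0$, so let $s>0$. By (\ref{eq:h}), $w>0$ and $0<h\le n_1n_2n_3/t$, and hence $S>0$. The function $\Phi$ is smooth in $1/t\in[0,\infty)$. As $t\to\infty$ we therefore have $w\sim n_1n_2n_3/t^2\sim w_0$ and $\dot w\sim-2w$. Since $w$ is analytic and not constant, differentiating (\ref{eq:PV}) gives
\begin{equation}\label{eq:second}
\ddot w=(t+4w+n)S-2\Pi'(w),\qquad S=\sqrt{\dot w^2+4\Pi(w)} .
\end{equation}

\emph{Step 1: $\dot w<0$, and $w$ has range $(0,w_*)$.}
Suppose first that $w$ is monotone near $\tau=-\infty$, with a finite limit $\bar w$. Along some sequence $\dot w$ and $\ddot w$ tend to zero, so (\ref{eq:second}) gives $(4\bar w+n)\sqrt{\Pi(\bar w)}=\Pi'(\bar w)$. This excludes $\bar w=0$ and means $g'(\bar w)=0$. Hence $\bar w=w_*$.

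At a zero of $\dot w$ we have $\ddot w=2\sqrt\Pi\,(t-g'(w))$. If this also vanishes, the third derivative is $tS>0$. So if $\dot w$ has zeros, the largest one, $\tau_1$, is a strict maximum of $w$, and $g'(w)>t$ there. To the left of $\tau_1$ this inequality persists while $\dot w>0$, since $g'$ decreases on $(0,w_*)$. It rules out a further zero, at which $\ddot w$ would have to be nonnegative. Then $w$ has a limit below $w_*$ as $t\to0$, which is impossible. Thus $\dot w<0$.

It remains to see that $w(0+)<\infty$ when $w_*<\infty$. If $s<\alpha$, then $t^{-Ns}\Phi$ is proportional to $\int\Delta^2\prod\lambda_k^\alpha e^{-\lambda_k}(\lambda_k+t)^{-s}d\lambda$. If $s>M+N$, then $t^{-MN}\Phi$ is proportional to $\int\Delta^2\prod\lambda_k^\alpha e^{-t\lambda_k}(1+\lambda_k)^{-s}d\lambda$. In each case the integral is positive and $C^1$ up to $t=0$. So $(h(0+)-h(t))/t$ is bounded, and hence so is $w$.

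\emph{Step 2: rough bounds.}
Given $t$, choose $t'$ with $w(t')=w_0(t)$. The function $h$ is convex in $t$, and $S\ge2\sqrt\Pi$. Hence
\[
h(t)\ge h(t')+(t'-t)w(t')\ge g(w_0)-tw_0=h_0(t).
\]
Integration gives $\Phi\le e^{F_0}$. We claim next that
\begin{equation}\label{eq:rough}
h\le h_0+27tw_0\qquad\text{if }\omega\ge1 .
\end{equation}
Choose $i\in\{1,3\}$ with $n_i=\max(M,s)$. Then $x_i$ is the largest coordinate, because $n_i-n_j=t(x_i-x_j)(1+x_k)$. If $x_i\le1$, then $h\le n_1n_2n_3/t\le27tw_0$.

If $x_i>1$, put $p(y)=(n_j-y)(n_k-y)+n_iy$. As $t\to0$, the event that $l$ eigenvalues lie below $t$ and the rest in $[1,2]$ contributes to $\Phi$ an amount of order $t^{l(l+\alpha)+s(N-l)}$. This exponent is $p(l)$ if $i=1$ and $p(N-l)$ if $i=3$. Since $h$ decreases and $\tau^{-1}\log\Phi\to h(0+)$, we get $h\le p(y)$ for all integers $0\le y\le N$. At $y_*=tx_jx_k=w_0/x_i\in(0,N)$ we have
\[
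p(y_*)=h_0+tw_0(2+1/x_i),\qquad |p'(y_*)|=t|x_i-x_j-x_k|\le tx_0 .
\]
Rounding $y_*$ down by $\epsilon\le\min(1,y_*)$ increases $p$ by at most $\epsilon tx_0+\epsilon$. Here $\epsilon tx_0\le4tw_0$. The condition $\omega^2=t^2x_0^2+4tw_0\ge1$ implies $tx_0+4tw_0\ge1$, so $\epsilon\le8tw_0$. This proves (\ref{eq:rough}).

If $\omega(t)\ge2$, then $\omega(t/2)\ge1$. Using $\partial_th_0=-w_0$, we find
\[
w(t)\le\tfrac2t\big(h(t/2)-h(t)\big)\le28w_0(t/2)\le112w_0(t).
\]
From now on we regard all functions as functions of $\tau$. Define $\xi=\tau+\delta$ by $w(\tau)=w_0(\xi)$. By Step 1, $\xi$ is well defined and $\dot\xi>0$. Also $\delta\to0$ as $\tau\to\infty$. By Lemma~\ref{lem:gas}(ii), $\omega$ increases and $\omega w_0^2$ decreases. Hence
\begin{equation}\label{eq:omegaxi}
\omega(\xi)\ge c\,\omega(\tau)\qquad\text{if }\omega(\tau)\ge2 .
\end{equation}

\emph{Step 3: the equation for $\delta$.}
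Let $\eta=1/(tJ)\le1/\omega$, $b_1=\partial_\tau\log\eta$ and $b_2=\partial_\tau\log\sqrt{\Pi(w_0)}=1+\dot U/U-2U/J$. Both $b_1$ and $b_2$ are bounded. Put $\kappa=(1+\eta(\xi)^2\dot\xi^2)^{1/2}$. By Lemma~\ref{lem:gas}, $\dot w=-2\sqrt\Pi\,\eta(\xi)\dot\xi$, $S=2\kappa\sqrt\Pi$ and $4w+n=\Pi'/\sqrt\Pi-e^\xi$. Substituting into (\ref{eq:second}) gives
\begin{equation}\label{eq:delta}
\ddot\delta=\mathcal F(\delta,\dot\delta):=\kappa\,\omega(\xi)^2(1-e^{-\delta})-\Big(b_1(\xi)+\frac\kappa{1+\kappa}b_2(\xi)\Big)\dot\xi^2 .
\end{equation}
Similarly, the identity $h=(S-2\sqrt\Pi)+g(w)-tw$ becomes
\begin{equation}\label{eq:H}
h-h_0=\mathcal H(\delta,\dot\delta):=\frac{2h_1(\xi)\dot\xi^2}{1+\kappa}-2\int_\tau^\xi(1-e^{\tau-y})h_1(y)\omega(y)^2dy .
\end{equation}

\emph{Step 4: proof of (\ref{eq:mgf}).}
Let $\omega_0=\omega(\tau_0)$ be large. On $\tau>\tau_0-1$ we have $\omega(\tau)\ge\omega_0/e$. We use the barrier $\varphi=K_0\omega_0^{-2}(\tau-\tau_0+1)^{-2}$, of Keller--Osserman type. It satisfies $\ddot\varphi=6\omega_0^2\varphi^2/K_0$ and $\dot\varphi^2=4\omega_0^2\varphi^3/K_0$.

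If $\pm\delta-\varphi$ is positive somewhere, it attains a positive maximum. At that point (\ref{eq:omegaxi}) and (\ref{eq:delta}) give
\[
c\,\omega_0^2\,|1-e^{-\delta}|\le C+C\omega_0^2(\varphi^2+\varphi^3)/K_0 .
\]
For the lower sign, $-\delta>\varphi$ implies $\varphi^2+\varphi^3\le6|1-e^{-\delta}|$. For the upper sign, $\dot\varphi=\dot\delta>-1$ forces $\varphi\le1$ once $\omega_0^2\ge K_0$, and the same inequality follows. Taking $K_0$ to be a large absolute constant, we get $|\delta|\le C\omega_0^{-2}$ at the maximum, and hence at $\tau_0$.

Thus $|\delta|\le C\omega^{-2}$ wherever $\omega\ge C$, and (\ref{eq:delta}) gives $|\ddot\delta|\le C(1+\dot\delta^2)$ there. If $|\dot\delta|\ge\epsilon$ at a point, with $\epsilon\le1$, then $|\dot\delta|\ge\epsilon/2$ on an interval of length $c\epsilon$ to its right. This forces $\epsilon^2\le C\omega^{-2}$. So $|\dot\delta|\le C/\omega$.

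Since $\dot h_1=O(h_1)$, (\ref{eq:H}) now reads $h-h_0-h_1=2h_1\dot\delta+O(h_1\omega^{-2})$. Integrate over $[\tau_0,\infty)$, treating the first term by parts. As $h_1\le\dot\omega/\omega\le1$, the result is $O(\omega_0^{-2})$. This proves (\ref{eq:mgf}).

\emph{Step 5: proof of (\ref{eq:expclose}).}
Fix $s_0\ge0$. Let $\bar\omega(\tau)=\omega(s_0,\tau)$ and $\omega_0=\bar\omega(\tau_0)$. On $[\tau_0-1,\infty)$ use the norm $\|\delta\|=\sup(\bar\omega^2|\delta|+\bar\omega|\dot\delta|)$. For bounded continuous $y$, let $\mathcal Gy$ be the bounded solution of $-\ddot\delta+\bar\omega^2\delta=y$ that vanishes at $\tau_0-1$. Lemma~\ref{lem:cont} and Cauchy's estimates give $|\partial_\tau^2\bar\omega^{-2}|\le1/2$, so $2\|y\|_\infty\bar\omega^{-2}$ is a supersolution. Together with Landau's inequality $\|\dot\delta\|_\infty^2\le4\|\delta\|_\infty\|\ddot\delta\|_\infty$ on half-lines, this gives $\|\mathcal Gy\|\le C\|y\|_\infty$.

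Let $|s-s_0|<\epsilon\omega_0$ and $\|\delta\|\le K_1$. By Lemma~\ref{lem:cont}, $\mathcal F$ and $\mathcal H$ are holomorphic in $(s,\delta,\dot\delta)$, and
\[
\mathcal F(0,0)=O(1),\qquad \partial_\delta\mathcal F=\bar\omega^2(1+O(\epsilon))+O_{K_1}(1),\qquad \partial_{\dot\delta}\mathcal F=O_{K_1}(1).
\]
Choose $K_1$ large, $\epsilon$ small, and then $\omega_0$ large. The map $\delta\mapsto\mathcal G(\bar\omega^2\delta-\mathcal F)$ is then a contraction of the ball. Its fixed point $\tilde\delta$ solves (\ref{eq:delta}), is holomorphic in $s$, and is real for real $s$. Define
\[
\mathcal R(s)=-\int_{\tau_0}^\infty\big(\mathcal H(\tilde\delta,\dot{\tilde\delta})-h_1\big)\,d\tau .
\]
The integrand is $O(|U/J|/\bar\omega)=O(\dot{\bar\omega}/\bar\omega^2)$, so $\mathcal R$ is holomorphic and is $O(1/\omega_0)$.

For real $s>0$, the true $\delta$ lies in the same ball, by Step 4. The difference $d=\delta-\tilde\delta$ tends to zero at infinity and solves $\ddot d=p_0d+p_1\dot d$, with $p_0\ge\bar\omega^2/2\ge\omega_0^2/15$ and $|p_1|\le C$. By the maximum principle, $|d|\le e^{-\omega_0(\tau-\tau_0+1)/8}$. Since $|\ddot d|\le C$, Landau's inequality gives $|\dot d|\le Ce^{-\omega_0(\tau-\tau_0+1)/16}$. Both partial derivatives of $\mathcal H$ are bounded on the ball, so integrating (\ref{eq:H}) proves (\ref{eq:expclose}). The case $s=0$ follows by continuity. \hfill$\blacksquare$

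\section{Inversion of the Laplace Transform}\label{app:invert}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:invert}]
Let $Y=\epsilon\sqrt\Omega$, with $\epsilon$ a small constant, and let $D(z)=\ex e^{-zX}-e^{a(z)}$. Consider the rectangle $z=x+iy$, $0\le x\le Y$, $0\le y\le2Y$. On it $|a(z)-z^2/2|\le C+|z|^2/4$ and $|\ex e^{-zX}|\le\ex e^{-xX}$. Hence $|D|\le Ce^{x^2}\le Ce^{Yx}$, and on the bottom side $|D|\le Ce^{Yx-c\Omega}$. As $\log|D|$ is subharmonic,
\[
\log|D(z)|\le C+Yx-c\,\Omega\,\sin\frac{\pi x}Y\cdot\frac{\sinh(\pi(2-y/Y))}{\sinh2\pi}.
\]
For small $\epsilon$, this and conjugation give $|D(1+iy)|\le Ce^{-Y}$ for $|y|\le Y$.

The function $\phi_1(x)=e^{-x}\phi(x)$ has Fourier transform $\ex e^{-(1+iy)X}$. Let $k$ be a fixed even function of integral $1$, with $k(x)=O(|x|^{-6})$ and $\hat k$ supported in $[-1,1]$. Then $\hat k(y)=1+O(y^2)$. Parseval's formula and (\ref{eq:a}) give, with $z=1+iy$,
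\begin{equation}\label{eq:smooth}
\int\phi_1(x/Y)k(x)\,dx=\frac1{2\pi}\int e^{z^2/2}(1+a_1z+a_3z^3)\,dy+O(\Omega^{-1})=\frac1{\sqrt{2\pi}}+O(\Omega^{-1}).
\end{equation}
The odd terms vanish, as one sees by moving the contour to the imaginary axis.

We remove the smoothing with two one-sided kernels, in the spirit of Beurling and Selberg \cite{Vaaler}. Let $k_p$ be the convolution of $(1+x^2)^{-p/2}$ with a nonzero, nonnegative, even Schwartz function whose spectrum lies in $[-1,1]$. Then $k_p\asymp(1+|x|)^{-p}$ and $|k_p''|\le Ck_p$. Put $k^-=k_8/\int k_8$ and $\ell(x)=\int_{|x|}^\infty(y-|x|)k^-(y)\,dy$. Choose $C_1$ with $\ell\le C_1k_6$, and put $k^+=k^--C_1k_6''$. Both $k^\pm$ are admissible in (\ref{eq:smooth}). With $\delta_0$ the Dirac mass, $k^-=\delta_0+\ell''$ and $k^+=\delta_0-(C_1k_6-\ell)''$. Therefore
\begin{equation}\label{eq:sandwich}
\int\varphi\,k^-\le\varphi(0)\le\int\varphi\,k^+
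\end{equation}
for every concave $\varphi$ of at most quadratic growth.

As $\Omega\to\infty$, $X$ tends to a standard Gaussian. By (LC), for $\Omega\ge C$ the function $\phi_1$ lies between two positive constants on $[-1,1]$. Being log-concave, it satisfies $|\phi_1'|\le C$ and $\phi_1''\le C$ on $[-1/2,1/2]$, the latter as a distribution. Let $\vartheta$ be a smooth cutoff supported in this interval and equal to $1$ near $0$. Then $\varphi(x)=(\vartheta\phi_1)(x/Y)-Cx^2/Y^2$ is concave. The part $(1-\vartheta)\phi_1$ contributes $O(Y^{-5})$ to (\ref{eq:smooth}), and the quadratic term contributes $O(Y^{-2})$ to (\ref{eq:sandwich}). Since $\varphi(0)=\phi(0)$, the lemma follows.
\end{IEEEproof}

\section{The Crossover Series}\label{app:series}

We prove Proposition~\ref{prop:series}.

\emph{Step 1: the identity.}
Let $s=s_m+z$ with $z\notin\mathbb Z$, and put $a=\alpha+1$ and $b=s-N+1$. The connection formula for Kummer's function \cite[13.2.42, 13.4.4]{DLMF} gives
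\begin{align}
\Psi(t)&:=\Gamma(b)\int_0^\infty x^\alpha e^{-x}(1+x/t)^{-b}dx\notag\\
&=\sum_{k\ge0}\frac{(-1)^k}{k!}\Big[\Gamma(a+k)\Gamma(b-a-k)t^{a+k}+\Gamma(b+k)\Gamma(a-b-k)t^{b+k}\Big].\label{eq:kummer}
\end{align}
Write the exponents as $m_3+\nu$. By the reflection formula, the coefficient of $t^{m_3+\nu}$ is
\[
c_\nu=(-1)^{N+1}\frac{\sigma_\nu\,\Gamma(m_3+\nu)}{\Gamma(m_2+\nu)\Gamma(m_1+\nu-z)} .
\]
A derivative in $\tau$ can act on $(1+x/t)^{-b}$ or, after integration by parts, as $x\partial_x$ on $x^ae^{-x}$. Applying the first operation $k$ times produces a polynomial of degree $k$ in $x/(x+t)$, with leading coefficient $\Gamma(b+k)/\Gamma(b)$. The second produces a polynomial with leading term $(-x)^k$. The Andr\'eief and Cauchy--Binet identities therefore give
\begin{equation}\label{eq:CB}
(-t)^{-N(N-1)/2}\,\Phi(s)\prod_{k=0}^{N-1}k!\,(\alpha+k)!\,\Gamma(b+k)
=\det\big[\partial_\tau^{j+k}\Psi\big]_{j,k=0}^{N-1}
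=\sum_{|\mathcal S|=N}\Delta(\mathcal S)^2\prod_{\nu\in\mathcal S}c_\nu t^{m_3+\nu}.
\end{equation}
Let $\mathcal S_0=\{1-m_2,\dots,-1\}\cup\{z+1-m_1,\dots,z-1\}$. This set has $N-1$ elements, so each $\mathcal S$ equals $(\mathcal S_0\setminus A')\cup A$ with $|A|=|A'|+1$. Put
\[
D(\nu)=\prod_{\nu'\in\mathcal S_0}(\nu-\nu')=\frac{\Gamma(m_2+\nu)\Gamma(m_1+\nu-z)}{\Gamma(1+\nu)\Gamma(1+\nu-z)} .
\]
For $q\in\mathcal S_0$, the reflection formula gives $D'(q)=\pm\Gamma(m_2+q)\Gamma(m_1+q-z)\Gamma(-q)\Gamma(z-q)/\sigma_q$. Up to a factor independent of $A$ and $A'$, the term of $\mathcal S$ is
\[
\frac{\Delta(A)^2\Delta(A')^2}{\prod(p-q)^2}\prod_{p\in A}c_pt^pD(p)^2\prod_{q\in A'}\frac1{c_qt^qD'(q)^2}.
\]
This is proportional to the term in (\ref{eq:T}). The terms of (\ref{eq:T}) with $A'\not\subset\mathcal S_0$ vanish.

To fix the normalization, take $A=\{0\}$ and $A'=\emptyset$. This selects the first $m$ exponents $a+k$ and the first $N-m$ exponents $b+k$ in (\ref{eq:kummer}). The product of the differences between the two progressions occurs twice in $\Delta(\mathcal S)^2$. One copy turns $\Gamma(b-a-k)$ into $\Gamma(b-a-k+N-m)$, and the other turns $\Gamma(a-b-k)$ into $\Gamma(a-b-k+m)$. The signs multiply to $(-1)^{N(N-1)/2}$. So this term contributes to $\Phi$ the amount
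\[
\frac{t^{m_2m_3+(N-m)s}}{\prod_{k=0}^{N-1}k!\,(\alpha+k)!}\prod_{k=0}^{m-1}\frac{k!\,(\alpha+k)!\,\Gamma(k+z)}{\Gamma(m_3+k+z)}\prod_{k=0}^{N-m-1}k!\,\Gamma(k+2-z).
\]
This equals $Z_me^{-R_mz+Vz^2/2}\,\Xi(z)\zeta^{-z/2}\gamma_{m_1}(-z)\Gamma(z)/\Gamma(1-z)$, the corresponding term of (\ref{eq:exact}). The identity follows, and it shows that $\Tc$ is entire.

\emph{Step 2: uniform convergence.}
Let $z$ range over a compact subset of $\mathbb C\setminus\mathbb Z$, on which constants may now depend. From $\gamma_l(\nu+1)=(1+\nu/l)\gamma_l(\nu)$ we see that $\gamma_l(k)$, $\gamma_l(k\pm z)$, $1/\gamma_l(-k)$ and $1/\gamma_l(-k\pm z)$ are bounded by $C^{k+1}k!$, uniformly in $l$. Apart from its power of $\zeta$, an element $\pm k$ or $z\pm k$ therefore has weight at most $C^{k+1}/k!$ in (\ref{eq:T}).

The ratio $\Delta(A)\Delta(A')/\prod(p-q)$ is, up to sign, the determinant of the Cauchy matrix $[1/(p-q)]$ bordered by a column of ones. By Hadamard's inequality its square is at most $(C|A|)^{|A|}$. This can be absorbed into the weights, because $\sum_A(k+1)\ge|A|^2/4$. The series thus converges uniformly in $m_1,m_2,m_3$, and locally uniformly in $\Re\zeta>0$. By the maximum principle in $z$, $\Tc$ extends continuously to infinite values of the $m_i$. It remains entire in $z$ and analytic in $\zeta$.

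\emph{Step 3: the limit $\zeta\to0$.}
Let $d$ be the number of non-integer elements of $A$ minus that of $A'$. The term contains $\zeta$ to the power $(d-\frac12)z+d(d-1)+l$, with an integer $l\ge0$. The only terms with $d\in\{0,1\}$ and $l=0$ are $A=\{0\}$ and $A=\{z\}$. Their sum is
\begin{equation}\label{eq:two}
\frac{\zeta^{-z/2}B_+(z)-\zeta^{z/2}B_-(z)}z,
\end{equation}
where
\[
B_+(z)=\Xi(z)\gamma_{m_1}(-z)\frac{\Gamma(1+z)}{\Gamma(1-z)},\qquad
B_-(z)=\Xi(z)\gamma_{m_2}(z)\gamma_{m_3}(z)\frac{\Gamma(1-z)}{\Gamma(1+z)} .
\]
After cancelling gamma factors, $B_+$ is holomorphic, and positive on the real axis, for $-1<\Re z<2$. If $m_1=1$ this holds for all $\Re z>-1$. The same is true of $B_-$ for $-2<\Re z<1$, and for all $\Re z<1$ if $m_2=1$. Also $B_\pm(0)=1$.

On $|z|=1/2$, the remaining terms sum to $O(\zeta^{3/4})$, and by the maximum principle this bound holds inside the circle. Since $L=\log(1/\zeta)+O(\zeta)$, for $0\le z\le1/2$ we get
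\[
B=B_++\frac{B_+-B_-}{e^{Lz}-1}+o(1)=B_++o(1).
\]
For $1/4\le\Re z\le7/4$, every term other than $A=\{0\}$ carries an extra factor $O(\zeta^{1/4})$. If $m=N$, then $d\ge0$ in all nonzero terms, and this holds for all $\Re z\ge1/4$. The maximum principle, on a rectangle whose boundary avoids the integers, gives $B\to B_+$ on the rest of the positive part of the interval. In the same way $B\to B_-$ for $z\le0$, where $m=1$ forces $d\le1$. These limits are uniform in $z$ and in the $m_i$.

\emph{Step 4: positivity.}
By Steps 2 and 3, $B$ extends continuously to the compact parameter set obtained by allowing $\zeta=0$ and $m_i=\infty$. It is positive at $\zeta=0$. For real $z$, $\log\Tc$ differs from $\log\Phi$ by an affine function of $\tau$, and $\partial_\tau^2\log\Phi=-tw$ has the sign of $-s$. So every limit of $\Tc$ is log-concave or log-convex as a function of $\log\zeta$. It is also analytic, and positive for small $\zeta$. A zero would force it to vanish on an interval, so it has none. Thus $\log B$ is continuous on a compact set, which gives boundedness and equicontinuity. \hfill$\blacksquare$

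\end{document}
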